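# Depth of the basins of attraction of equilibrium states of the spherical 3-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much free energy can be injected into an equilibrium state of the spherical 3-spin model, in an arbitrary way within its Franz–Parisi well, with the guarantee that Langevin dynamics brings the system back. We determine this depth exactly, at every temperature between the static and dynamical transitions. Below it, every initial law recovers the overlap and the magnetization of the state, for all but a bounded part of an exponentially long time interval. Above it, some initial laws stay away throughout such an interval. The depth is strictly smaller than the Franz–Parisi barrier, and the two vanish as $(T_d-T)^{3/2}$ and $(T_d-T)^{5/4}$. We also prove that Boltzmann-weighted initial conditions placed slightly on the inner side of the barrier do not return.

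---

Between its static and dynamical temperatures $T_s$ and $T_d$, the Gibbs measure of the spherical $p$-spin model is shared among exponentially many TAP states. Barrat and Franz [1] probed their basins of attraction by starting the dynamics at a prescribed overlap with an equilibrium configuration. With Boltzmann-weighted initial conditions they found numerically a threshold overlap $\bar q$, matching the disappearance of a minimum of the three-replica potential [2]. With uniform weights they reported a quite different answer. A radius thus describes the preparation as much as the state. In this letter we ask for a size that refers to no weighting: *what is the largest excess of free energy from which every preparation returns?*

The obvious candidate is the barrier of the two-replica potential [3], but there are reasons to doubt it. Cavagna, Giardina and Parisi [4] computed the annealed number of states near a given one. Ros, Biroli and Cammarota [5] did the quenched computation at zero temperature with replicas. They located the lowest nearby saddles, noticed that these sit where the nearby minima lose stability, and found that the top of the zero-temperature potential consists of minima. Charbonneau et al. [6] describe the outer part of a basin as a bundle of fibers. On the rigorous side, the limiting dynamical equations are known for Gibbs and band initial conditions [7], and so are exponential lower bounds on exit times [8]. These works do not decide whether a general nonequilibrium law relaxes to the state. We show that, at positive temperature, the answer is governed by the TAP free energy of the saddles of [5].

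We take $p=3$, as in the numerical study of [1]. Write $\langle x,x'\rangle=x\cdot x'/N$ and $\|x\|^2=\langle x,x\rangle$, and let $dx$ be the uniform probability on $\{\|x\|=1\}$. The centred Gaussian field $H$ has covariance $N\langle x,x'\rangle^3$. The Gibbs measure is $\mu\propto e^{\beta H}dx$ with $\beta^2=1/(2T^2)$, so states are maxima of $H$ and free energies are in units of $T$. The Langevin process $X_t$ has as generator the spherical Laplacian plus $\beta\nabla H\cdot\nabla$.

Throughout, $T_s<T<T_d$, where $T_s\approx0.586$ and $T_d^2=3/8$. The Edwards–Anderson parameter $q_*$ is the larger root of $3\beta^2q(1-q)=1$, and $1/2<q_*<0.65$. Put
$$\xi(r)=\beta^2r^3,\qquad z(r)=(1-r)^2\xi''(r),\qquad A(g)=g+1/g,\qquad E(g)=\sqrt{2/3}\,A(g).$$
For $0<g\le1$ let $r(g)>1/2$ solve $z(r)=g^2$. The TAP free energy of a critical point of height $NE(g)$ is
$$\Phi(g)=\beta E(g)\,r(g)^{3/2}+\Theta(r(g)),\qquad 2\Theta(r)=\log(1-r)+\xi(1)-\xi(r)-(1-r)\xi'(r).$$
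It satisfies $d\Phi/dE=\beta r^{3/2}$. Equilibrium states have $g=g_0:=\sqrt{2(1-q_*)}$, so $0.7<g_0^2<1$.

Draw $\rho$ from $\mu$. With probability tending to one, $H$ has a local maximum $\sigma$ with $\langle\sigma,\rho\rangle\to\sqrt{q_*}$ (Appendix A). The state of $\rho$ has magnetization $m_*=\sqrt{q_*}\,\sigma$, and we represent it by the sets
$$\mathcal B_\eta=\{x:\ |\langle x,\rho\rangle-q_*|\le\eta,\ \ |\langle x,m_*\rangle-q_*|\le\eta\}.$$

Let $\nu_q$ be $\mu$ conditioned on $|\langle x,\rho\rangle-q|\le1/N$. This is the Boltzmann preparation of [1]. The potential $V(q)$ is the limit of $-N^{-1}\log$ of the Gibbs mass of this slice. On $(0,1)$ it has one local minimum, at $q_*$, and one local maximum, at $q_b<q_*$ (Lemma 1). The *well* is $\mathcal W=\{\langle x,\rho\rangle\ge q_b\}$ and the *barrier* is $V_b=V(q_b)-V(q_*)$.

An initial law $\nu$, which may depend on $H$ and $\rho$ in any way, has *excess at most $d$* if $\nu\le e^{Nd}\mu(\cdot\,|\,\mathcal W)$. We use two terms for its fate, each required to hold with probability tending to one over $(H,\rho)$.

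- The law *returns* if for every $\eta>0$ there are $K,k>0$, independent of $N$, such that $\mathbb P_\nu(X_t\in\mathcal B_\eta)\ge1-\eta$ and $\|\mathbb E_\nu X_t-m_*\|\le\eta$ for all $t\le e^{kN}$ outside a set of length at most $K$.
- The law is *lost* if for some $k>0$ the process visits $\mathcal B_k$ before time $e^{kN}$ with probability at most $e^{-kN}$.

Finally, let $g_\sharp$ be the unique solution in $(g_0,1)$ of
$$-\log y-1+y-\frac{(3-\varepsilon)(1-y)^2}{6y}=g^{-2}-g^2+4\log g,\qquad \varepsilon=\sqrt{1-\frac{g_0^2}{g^2}},\quad y=\frac{1-\varepsilon}{g_0^2},\tag{1}$$
and set
$$\Delta=\Phi(g_0)-\Phi(g_\sharp).$$

**Theorem 1.** *Let $T_s<T<T_d$. If $d<\Delta$, all initial laws of excess at most $d$ return, with common constants. If $d>\Delta$, some initial law of excess at most $d$ is lost. Moreover $0<\Delta<V_b$.*

**Theorem 2.** *Let $T_s<T<T_d$, and define $q_\sharp\in(q_b,q_*)$ by $V(q_\sharp)-V(q_*)=\Delta$. Then $\nu_q$ returns for $q_\sharp<q\le q_*$. There is $\delta>0$ such that $\nu_q$ is lost for $0\le q<q_b+\delta$.*

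**Theorem 3.** *Put $\gamma=q_*-\frac12$, so that $\gamma^2=\frac23(T_d^2-T^2)$. As $T\uparrow T_d$,*
$$\Delta\sim\Big(4+\frac{8\sqrt2}{3}\Big)\gamma^3,\qquad V_b\sim\frac85\,\gamma^{5/2}.$$

At $T=0.6$, a numerical evaluation of the formulas gives $\Delta\approx0.0038$, $V_b\approx0.0040$, $q_b\approx0.321$ and $q_\sharp\approx0.37$. The value $\bar q\approx0.342$ of [1] lies between the last two. Theorem 2 only brackets the Boltzmann threshold: we do not prove that it is a single point or that it equals $\bar q$. We also make no claim about the uniform weighting.

The proof does not use the two-time equations. The total dissipation is $O(N)$, so the law of $X_t$ has small Fisher information at most times. We show that any such law is close to a mixture of TAP states obeying Plefka's condition (Appendix C). The competing states in the well have total free energy at most $\Phi(g_\sharp)$, and stable ones exist arbitrarily close to that level (Appendix B). Appendix D combines these facts.

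To summarize, the basin has a depth that is independent of the preparation and is given by (1). The top of the two-replica potential is not its boundary at any temperature in $(T_s,T_d)$. Near $T_d$, the depth is a vanishing fraction of the barrier.

## Appendix A. The potential and the reference state

Constants $C,k>0$ do not depend on $N$, and "w.o.p." means with probability at least $1-e^{-kN}$. We write $Z(\mathcal A)=\int_{\mathcal A}e^{\beta H}dx$, $a^2=q_*$, $b^2=1-q_*$ and $E_0=E(g_0)$. Thus $3\beta^2a^2b^2=1$ and $E_0=\beta a^3+\sqrt3\,b$. The roots of $z=1$ in $(0,1)$ satisfy $r_-<0.191$ and $r_+>1/2$.

Two standard facts follow from nets and Gaussian concentration. W.o.p. the first three derivatives of $H$ are bounded on $\|x\|\le2$, in the normalization of $\|\cdot\|$. Also, uniformly in $m$, the spectral law of $\beta\nabla^2H(m)$ is close to the semicircle of variance $\xi''(\|m\|^2)$.

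**The Crisanti–Sommers formula** [9]. Fix the projection of $x$ on a subspace of bounded dimension, with squared norm $n$. Suppose that the field on the remaining sphere has covariance $N[\xi(n+R)-\xi(n)-hR]$, where $R=\langle x_\perp,x'_\perp\rangle$ and $0\le h\le\xi'(n)$. Its free energy, including the volume term, converges to
$$\mathcal P(n,h)=\frac12\min_\varphi\Big\{\int_n^1\varphi\,(\xi'-h)\,du+\int_n^{\hat u}\frac{du}{\hat\varphi(u)}+\log(1-\hat u)\Big\}.$$
Here $\varphi$ is a distribution function on $[n,1]$ with $\varphi(\hat u)=1$ for some $\hat u<1$, and $\hat\varphi(u)=\int_u^1\varphi$.

The minimizer is unique. It is characterized by the property that $d\varphi$ is carried by the maximizers of $\int_n^uf$, where
$$f(u)=\xi'(u)-h-\int_n^u\hat\varphi^{-2}.$$
It has at most two atoms, since $(\xi'')^{-1/2}$ is convex. Put $\chi=\hat\varphi(n)$. Then
$$2\partial_n\mathcal P=-1/\chi,\qquad 2\partial_h\mathcal P=-\chi,\qquad \chi^2\xi''(n)\le1.\tag{A1}$$
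The derivatives follow by using the minimizer as a trial function at nearby points, together with the continuity of $\chi$. The inequality follows from $f'\le0$ at the first atom. For $n\ge r_+$ the criterion gives $\mathcal P(n,\xi'(n))=\Theta(n)$ and $\chi=1-n$.

**Planting.** In the planted law, $\rho$ is uniform and $N\beta\langle x,\rho\rangle^3$ is added to $H$. Its density relative to the true law is $Z/\mathbb EZ$. For $T>T_s$ and any $\delta>0$, this is at least $e^{-\delta N}$ w.o.p. Hence events that hold w.o.p. in the planted law also do so in the true one, as in [10]. In particular,
$$V=\beta^2/2-F,\qquad F(q)=\xi(q)+\mathcal P(q^2,0).$$
We shall use, with $\omega=1-y$,
$$\psi(y)=\frac{y(-\log y-1+y)}{(1-y)^2}=\frac12-\sum_{j\ge1}\frac{\omega^j}{(j+1)(j+2)}.$$

**Lemma 1.** *The only critical points of $F$ in $(0,1)$ are a local maximum $q_*$ and a local minimum $q_b<q_*$. At $q_b$ the minimizer has two atoms $r_0=q_b^2/q_*<r_1$, with weight $\vartheta\in(0,1)$ at $r_0$. Put $\varepsilon_b=\frac{r_1-r_0}{r_1+r_0}$ and $y_b=\frac{1-r_1}{\chi}$. Then*
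$$\psi(y_b)=\tfrac12-\tfrac{\varepsilon_b}6,\qquad g_0^2y_b=1-\varepsilon_b,\qquad r_1=r(g_b),\qquad g_b^2:=y_b(1+\varepsilon_b)<1.\tag{A2}$$
*Moreover $z(r_0)>g_0^2$, $F(q_*)=\Phi(g_0)$, and*
$$F_b:=F(q_b)=\beta E_0r_0^{3/2}+\mathcal P(r_0,\xi'(r_0)).$$

*Proof.* By (A1), $F'=\xi'(q)-q/\chi$, which is negative for small $q>0$. The trial step at $q$ gives $2F(q)\le\beta^2+\xi(q)+q+\log(1-q)$. At $q_*$ this step satisfies the criterion, and the right side has a strict local maximum. So $F$ has a local minimum in $(0,q_*)$.

At any critical point, $\chi=a^2b^2/q$. The conditions $f(r_0)=0$ and $f'(r_0)\le0$ at the first atom then force $r_0=q^2/a^2$ and $\chi^2\xi''(r_0)=g_0^2$. Splitting the integrals at $r_0$ gives $F(q)=\beta E_0r_0^{3/2}+\mathcal P(r_0,\xi'(r_0))$.

If there is one atom, then $z(r_0)=g_0^2$. So either $r_0=q_*$, or $r_0$ is the smaller root of this equation. In the second case put $y=(1-q_*)/(1-r_0)=\sqrt{r_0/q_*}$. Then
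$$\int_{r_0}^{q_*}f=\frac{(1-y)^2}{y}\Big[\frac{(1+y)(1+2y^2)}{3(1+y+y^2)}-\psi(y)\Big].$$
This is positive, because $\psi\le(3+4y-y^2)/12$ and $1-3y+2y^2+5y^3+y^4>0$. That contradicts the criterion.

If there are two atoms, $f(r_1)=0$ reads
$$3\beta^2(r_0+r_1)(1-r_1)\chi=1,\tag{A3}$$
and $\int_{r_0}^{r_1}f=0$ is the first equation of (A2). The second equation and $z(r_1)=g_b^2$ follow from (A3).

With $\omega=1-y_b$ we get $\varepsilon_b=\omega+\frac12\omega^2+\frac3{10}\omega^3+\cdots$. Hence $g_b<1$, and $1-g_0^2=(\varepsilon_b-\omega)/(1-\omega)$ is increasing in $\omega$, so it determines $\omega$. Since $f'>0$ somewhere in $(r_0,r_1)$, we have $z>1$ there, so $r_1$ is the larger root $r(g_b)$. This proves uniqueness. Finally, $\chi<1-r_0$ gives $z(r_0)>g_0^2$. ∎

**The reference maximum.** In the planted law, the maximum of $H/N$ at overlap $c>1/\sqrt2$ with $\rho$ tends to $\beta c^3+\sqrt{3(1-c^2)}$. This is the replica symmetric case of the ground state formula [11]. The function has a strict local maximum $E_0$ at $c=a$. We let $\sigma$ maximize $H$ over a small fixed window of overlaps around $a$.

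The Kac–Rice rate of critical points with overlap $a$ and height $NE_0$ is
$$\tfrac12+\tfrac12\log(2b^2)+\tfrac12g_0^2-\log g_0-\tfrac32b^2-\tfrac12a^2=0.$$
Let $\mathbb P_2$ be the planted law conditioned on a given point $\sigma$ being such a critical point. By Kac–Rice, with Cauchy–Schwarz for the determinant, it suffices to prove our estimates w.o.p. under $\mathbb P_2$. They must be, and will be, stable under small changes of $(a,E_0)$.

Let $\mathbb P_3$ be the unplanted law conditioned on $\sigma$ being critical with height $NE_0$. Under it,
$$H(c\sigma+x_\perp)=NE_0c^3+\sqrt3\,c\,H_2(x_\perp)+H_3(x_\perp),\tag{A4}$$
with independent pure fields $H_2,H_3$. The law $\mathbb P_2$ is obtained by choosing $\rho$ uniformly at overlap $a$ with $\sigma$ and tilting by $e^{\beta H(\rho)}$.

Write $\rho=a\sigma+be$ and $x=c\sigma+we+x_\perp$, so that $q=\langle x,\rho\rangle=ac+bw$. Under $\mathbb P_2$, the free energy at fixed $(c,w)$ is
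$$F_2(c,w)=\beta E_0c^3+\beta^2(3ab^2cw^2+b^3w^3)+\mathcal P(c^2+w^2,\xi'(c^2)).$$
Its maximum at fixed $q$ is $F(q)$.

**Lemma 2.**

1. *Events concerning $(H,\sigma)$ that hold w.o.p. under $\mathbb P_3$ do so under $\mathbb P_2$.*
2. *If $x$ is independent of $\rho$ given $(H,\sigma)$, then for every $\delta>0$, $|\langle x,\rho-m_*\rangle|\le\delta$ w.o.p.*
3. *$F_2\le F_b$ on the line $c=\sqrt{r_0}$ and on the region $\{q\ge q_b,\ c\le\sqrt{r_0}\}$. On the line $q=q_b$, equality holds only at $c=\sqrt{r_0}$.*

*Proof.* Put $v=b|w|$ and use the trial step at $a^2+v$. This gives
$$2F_2(a,w)-2\Phi(g_0)\le\int_{a^2}^{a^2+v}\Big(\xi'(u)-\frac u{1-u}\Big)du<0\qquad(w\ne0).$$
The density of $(H,\sigma)$ under $\mathbb P_2$ relative to $\mathbb P_3$ is the partition function of the latitude $c=a$, divided by its mean $e^{N\Phi(g_0)+o(N)}$. So for any $\delta>0$ the density is at most $e^{\delta N}$ w.o.p., which proves 1.

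The same bound shows that two conditionally independent copies of $\rho-m_*$ are w.o.p. nearly orthogonal. Copies conditioned to have projection above $\delta$ on a fixed direction have mean overlap at least $\delta^2$. That event is therefore exponentially unlikely, which proves 2.

For 3, we first show that every critical point of $F_2$ has $w=0$. By (A1),
$$\partial_wF_2=w\big[(2ac+bw)/a^2-1/\chi\big].$$
If the bracket vanishes, then with $v=\chi c/a$,
$$\partial_cF_2=\frac a{b^2\chi^2}(1-2v)(v-1)(v-a^2).$$
This is nonzero, since the inequality in (A1) gives $|v|\le b/\sqrt2<1/2$.

Under $\mathbb P_3$, the latitude $c=\sqrt{r_0}$ has free energy $F_b$ by Lemma 1. By 1, $F_2\le F_b$ on that line. In the interior of the stated region $w>0$, so the maximum over the region is attained on its boundary, where $F_2\le F_b$. Finally, a point with $q=q_b$ and $F_2=F_b$ is critical for $F_2$, because $F_2\le F(q)$ and $F'(q_b)=0$. Thus $w=0$ and $c=\sqrt{r_0}$. ∎

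## Appendix B. Critical points in the well

We work under $\mathbb P_3$. For $0<c<1$ put
$$\varepsilon=\frac{1-c^2}{1+c^2},\qquad \alpha=\frac{2c}{1+c^2}=\sqrt{1-\varepsilon^2}.$$
At a critical point of overlap $c$ and height $NE$, $E=E(g)$, the values $u_j=H_j(x_\perp)/(N\|x_\perp\|^j)$ in (A4) are
$$u_2=\frac{\sqrt3\,c\,(E-cE_0)}{1-c^2},\qquad u_3=\frac{(1-3c^2)E+2c^3E_0}{(1-c^2)^{3/2}}.$$
The annealed complexity, known from [4,5,12], is
$$\Sigma(c,g)=\tfrac12+\tfrac12\log(1+\varepsilon)+\tfrac12g^2-\log g-\tfrac12(u_2^2+u_3^2).$$
Its derivative factorizes:
$$\partial_c\Sigma=-\frac{\alpha^3}{2\varepsilon^4}\,\big[A(g/\alpha)-A(g_0)\big]\,\big[A(g\alpha)-A(g_0)\big].\tag{B1}$$
So, as $c$ grows, $\Sigma$ decreases down to a *valley* $\alpha=gg_0$. It then increases up to a *ridge* $\alpha=\min(g/g_0,g_0/g)$, and then decreases.

On the valley, and on the ridge for $g>g_0$, put $y=(1-\varepsilon)/g_0^2$. On the ridge for $g<g_0$, put $y=(1-\varepsilon)g_0^2$. In all three cases
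$$u_2=\sqrt{\tfrac{1-\varepsilon}2}\,(y^{1/2}+y^{-1/2}),\qquad u_3=\sqrt{\tfrac\varepsilon3}\,(2y^{1/2}+y^{-1/2}).\tag{B2}$$
With $\omega=1-y$, define
$$S=\frac{\omega^2}{2y}\Big(\psi(y)-\frac12+\frac\varepsilon6\Big).$$
Substitution gives $\Sigma=S$ on the valley and on the ridge for $g<g_0$. On the ridge for $g>g_0$ it gives
$$\Sigma=\Sigma_+:=S-I,\qquad I=\sinh(\log\Lambda)-\log\Lambda,\qquad \Lambda=g^{-2}=y(1+\varepsilon).$$
Equation (1) is $\Sigma_+=0$. We have
$$\frac{\omega^2(\varepsilon-\omega-\omega^2)}{12y}\le S\le\frac{\omega^2(\varepsilon-\omega)}{12y},\qquad \frac{(\log\Lambda)^3}6\le I\le\frac{(\Lambda-1)^3}6.\tag{B3}$$
The lower bound on $S$ holds for $0\le\omega\le1/2$, and the upper bound for $|\omega|<1$.

Put $c_b=\sqrt{r_0/r_1}$. By (A2), $(c_b,g_b)$ is a valley point with $\Sigma=0$.

**Lemma 3.** *Equation (1) has a unique solution $g_\sharp\in(g_0,1)$. Its ridge point $c_\sharp$ satisfies $c_\sharp^2r(g_\sharp)>r_0$, and $\Phi(g_b)=F_b<\Phi(g_\sharp)$.*

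*Suppose that $z(r)=g^2\le1$, $c^2r\ge r_0$ and $\Sigma(c,g)\ge0$. Then $r=r(g)$ and $\Sigma+\Phi(g)\le\Phi(g_\sharp)$. If in addition $c^2r=r_0$, then $\Sigma+\Phi(g)\le F_b$, with equality only at $(c_b,g_b)$.*

*Proof. The ridge.* For $g<g_0$ we have $\omega>\varepsilon$ on the ridge, so $\Sigma<0$ beyond the valley. By continuity and (B1), the same holds for $g=g_0$. For $g>g_0$, differentiation gives
$$\frac{d\Sigma_+}{dE}=\partial_E\Sigma=-\frac g{\sqrt6}\,B,\qquad B=\frac{1+\varepsilon}2+\frac{(\Lambda-1)(5\varepsilon-1)}{2\varepsilon},\qquad\Lambda=\frac{1-\varepsilon^2}{g_0^2}.$$
The function $B$ increases from $-\infty$ on $(0,1/5)$ and is positive afterwards. So $\Sigma_+$ first decreases and then increases with $g$. It starts from $-I/2<0$ at $g_0$, and it is positive at $g=1$ by (B3). Hence it has exactly one zero.

Also $B<1$. This is clear for $\varepsilon\le1/5$. Otherwise it follows from $g_0^2>0.7$ and
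$$5\varepsilon^3-1.7\varepsilon^2-0.8\varepsilon+0.3>5(\varepsilon-0.37)^2(\varepsilon+0.4)\ge0.$$
Since $d\Phi/dE=\frac r{1-r}\frac g{\sqrt6}\ge\frac g{\sqrt6}$, the sum $\Sigma_++\Phi$ decreases with $g$. Therefore
$$\Sigma_+(g)\ge0\ \Longrightarrow\ \Sigma_+(g)+\Phi(g)\le\Phi(g_\sharp).\tag{B4}$$

*The smaller root.* The function $\Sigma$ is concave in $E$, with second derivative at most $-(1+\varepsilon)(2-5\varepsilon+5\varepsilon^2)/(4\varepsilon^3)$. Expanding around the ridge point at the same $c$ gives
$$\sup_g\Sigma(c,g)\le\Sigma_++\frac{B^2\varepsilon^3}{3\Lambda(1+\varepsilon)(2-5\varepsilon+5\varepsilon^2)}.\tag{B5}$$
If the right side is negative at some $\varepsilon$, then $\Sigma<0$ at all smaller $\varepsilon$, by (B1) and the sign of $\Sigma_+$. Suppose that $r\le r_-$, so that $c^2\ge c_b^2r_1/r_-$. Recall that $g_0^2=(6\psi(y_b)-2)/y_b$ increases with $y_b$.

- If $g_0^2\ge0.76$, apply (B5) at $\varepsilon=1-g_0^2$, where $y=1$ and $B=3\varepsilon$. It gives at most $(-0.118+0.113)\varepsilon^3<0$. Here $y_b>0.556$, so
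$$c_b^2\ge\frac{y_b}{2-y_b}\cdot\frac{g_0^2}{2-g_0^2}>\frac{r_-}{r_1}\cdot\frac{g_0^2}{2-g_0^2}.$$
Thus our point has $\varepsilon<1-g_0^2$.
- If $g_0^2<0.76$, apply (B5) at $\varepsilon=1/5$, where $1.05<y<1.15$ and $B=0.6$. It gives at most $0.0007-0.002+0.0007<0$. Here $y_b>0.525$, $c_b^2>0.225$, $r_1>0.52$ and $r_-<0.173$. Thus our point has $\varepsilon<1/5$.

In both cases $\Sigma<0$. Hence $r=r(g)$.

*The boundary $c^2r=r_0$.* Put $\ell=r-r_0$, $\lambda_2=\beta\sqrt{3r_0}\,\ell$, $\lambda_3=\beta\ell^{3/2}$ and $\tilde\xi(\ell)=\lambda_2^2+\lambda_3^2$. Then
$$\sum_j\lambda_ju_j=\beta Er^{3/2}-\beta E_0r_0^{3/2},\qquad\sum_jj\lambda_ju_j=\ell\sqrt{\xi''(r)}\,A(g).$$
Let $G>0$ solve $3\beta^2(r+r_0)G(G+\vartheta\ell)=1$. By (A3), $G=1-r$ at $r_1$. The product $(r+r_0)(1-r)(1-r+\vartheta\ell)$ decreases for $r\ge1/2$, so $G-(1-r)$ has the sign of $r-r_1$.

We claim that $g':=G\sqrt{\xi''(r)}\le1$. For $r\le r_1$ this follows from $G\le1-r$. In general it is equivalent to $G\le\vartheta(r+r_0)$, which holds at $r_1$ and persists as $r$ grows.

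Now use
$$\tfrac12g^2-\log g\le g'A(g)-1-\log g'-\tfrac12g'^2,\qquad-\tfrac12u_j^2\le-a_ju_j+\tfrac12a_j^2,$$
with $a_j=\lambda_j(\vartheta+jG/\ell)$. These give $\Sigma+\vartheta\Phi\le\vartheta\Psi(r)$, where
$$\Psi=\beta E_0r_0^{3/2}+\Theta(r)+\tfrac12\big[\vartheta\tilde\xi+\vartheta^{-1}\log(1+\vartheta\ell/G)+G\tilde\xi'\big].$$
This expression is stationary in $G$, and $2\Psi'=\sqrt{\xi''(r)}\,[A(g')-A(g)]$. So $\Psi$ has its unique maximum at $r_1$. There it equals $F_b$, and all the inequalities above are equalities by (B2). Thus $\Phi(g_b)=F_b$. If $\Sigma\ge0$, then $\Sigma+\Phi\le\Sigma/\vartheta+\Phi\le F_b$, with equality only at $r_1$.

*Conclusion.* From $F_b<\Phi(g_0)$ we get $g_b>g_0$, and (B1) gives $\Sigma_+(g_b)>0$. So $g_\sharp<g_b$, whence $\Phi(g_\sharp)>F_b$, $r(g_\sharp)>r_1$ and $c_\sharp>c_b$. At fixed $g$, (B1) bounds $\Sigma$ on $c^2r\ge r_0$ by its boundary value or its ridge value. The boundary estimate and (B4) finish the proof. ∎

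Call $x$ *$\eta$-critical of type $(c,g)$* if the norm of the spherical gradient, $|\langle x,\sigma\rangle-c|$ and $|H(x)/N-E(g)|$ are all at most $\eta$. Let $\mathcal U(x,\delta)$ be the set of configurations whose projection on $\mathrm{span}(\sigma,x)$ lies within $\delta$ of $\sqrt{r(g)}\,x$.

**Lemma 4.** *W.o.p., any $\delta$-separated set of $\delta^2$-critical points of type $(c,g)$ has at most $e^{N(\Sigma(c,g)+o_\delta(1))}$ elements.*

*Suppose also that $\Sigma(c,g)=0$, $g<1$ and $g\alpha<g_0$. For every small $\delta_1$ there is $k\in(0,\delta_1)$ such that, for small $\delta$, w.o.p. all these points satisfy*
$$Z(\mathcal U(x,\delta_1/2))\ge e^{N(\Phi(g)-k)},\qquad Z\big(\mathcal U(x,\delta_1)\setminus\mathcal U(x,\delta_1/2)\big)\le e^{N(\Phi(g)-4k)}.\tag{B6}$$

*Proof.* Let $M$ be the spherical Hessian at such a point $x$. Consider the tangent ellipsoid $\|Mv\|^2+9\delta\|v\|^2\le\delta^3$, mapped to the sphere. It lies within $\delta/3$ of $x$, and on it the gradient is at most $\delta^{3/2}(1+C\sqrt\delta)$. By the uniform semicircle law, its volume is that of a ball of radius $\delta^{3/2}$ times
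$$\exp\big(-N[\tfrac12\log6+\tfrac12g^2-\log g+o_\delta(1)]\big).$$
These sets are disjoint. The expected total volume of points with such a gradient, overlap and height is a Gaussian integral. Dividing it by the volume of one ellipsoid gives $e^{N(\Sigma+o_\delta(1))}$, and Markov's inequality proves the first claim.

For the second claim, condition on $x$ being critical of type $(c,g)$. This fixes $H$ on the plane of $\sigma$ and $x$. Let $v$ in this plane have squared norm $n$ and angle $\theta$ with $x$. Then
$$H(v)/N=n^{3/2}\Big[E+\frac{3(\alpha E_0-E)}{2\varepsilon}\theta^2+O(\theta^3)\Big].$$
Each transverse component of $\beta\nabla H(v)$ is a quadratic form in $v$, conditioned to vanish on the lines through $\sigma$ and $x$. Its variance is $n\xi''(n)\varepsilon\theta^2(1+o(1))$. By (A1), as $(n,\theta)\to(r,0)$ with $r=r(g)$, the free energy at fixed projection $v$ is
$$\beta En^{3/2}+\Theta(n)-\sqrt{\tfrac32}\,\beta r^{3/2}\,\frac\alpha\varepsilon\,\big[A(g\alpha)-A(g_0)\big]\theta^2+o(\theta^2).$$
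The $n$-derivative of the first two terms is $\frac12\sqrt{\xi''(n)}\,[A(g)-A(\sqrt{z(n)})]$. So there is a strict local maximum $\Phi(g)$ at $(r,0)$.

Hence (B6) holds, with room to spare in the radii and exponents, outside a conditional probability $e^{-k'N}$. The rate $k'$ is independent of $\delta$, and errors $o_\delta(1)$ in the conditioning do not affect this. If one of our points violated (B6), every point of its ellipsoid would violate the stronger version. The volume argument bounds the probability of that by $e^{N(o_\delta(1)-k')}$. ∎

**Lemma 5.** *Arbitrarily close to $(c_\sharp,g_\sharp)$ there are pairs $(c,g)$ with $\Sigma=0$ and $g\alpha<g_0$ such that, for every $\eta>0$, an $\eta$-critical point of type $(c,g)$ exists w.o.p.*

*Proof.* By (B1), pairs with $\Sigma=0$ and $g\alpha<g_0$ accumulate at $(c_\sharp,g_\sharp)$: take $g$ slightly above $g_\sharp$ and $c$ below the ridge.

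Count the critical points of (A4) on the latitude $c$ with $(u_2,u_3)$ in a small window. After normalization this is a mixed model with covariance $\frac{1-\varepsilon}2s^2+\frac\varepsilon3s^3$. By the Kac–Rice formulas of [13, Section 3], the first moment has rate $\Sigma$. Pairs at overlap $s$ have rate at most $2\Sigma+D(s)$, up to an error that vanishes with the window, where
$$D(s)=\frac12\log\frac{1-s^2}{1-((1-\varepsilon)s+\varepsilon s^2)^2}+\frac{\varepsilon Y^2s^3}{3(1+s)^3}+\frac{\varepsilon(1-\varepsilon)s^2\,[X(1+s)^2-2Ys]^2}{2(1+s)^3R}.$$
Here
$$X=u_2\sqrt{\tfrac2{1-\varepsilon}},\quad Y=u_3\sqrt{\tfrac3\varepsilon},\quad n=1-s+s^2,\quad R=2(1-\varepsilon)n+\varepsilon(1+s)(1+s^2).$$

To check this formula, take the symmetric combinations of the two values and of the two derivatives along the great circle. For $H_j$ the value has variance $1+s^j$. Given the value $\sqrt2u_j$, the derivative has mean $js^{j-1}\sqrt{2(1-s^2)}\,u_j/(1+s^j)$. Its conditional variance is $4(1-s^2)/(1+s^2)$ for $j=2$, and $3(1-s^2)(1+s)^2/(1+s^3)$ for $j=3$.

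We show that $D(s)/s^2<0$ on $(-1,1]$ at $(c_\sharp,g_\sharp)$.

*Parameters.* Put $\zeta=\omega/\varepsilon$, which increases along the ridge. At $\zeta=3/8$ we have $\varepsilon<0.41$, and (B3) gives $S<0.009\varepsilon^3<I$. So $\zeta>3/8$ at $g_\sharp$.

There $S=I$ and $\Lambda-1\le\varepsilon-\omega-\omega^2$, so (B3) gives $\omega\le\sqrt2(\Lambda-1)$. With $b_0=1+2^{-1/2}$ and $1-\varepsilon=g_0^2y$, this yields
$$\tfrac38<\zeta\le\frac1{b_0+\varepsilon},\qquad\varepsilon<0.45,\qquad\kappa:=\frac{\zeta^2}y<0.35.\tag{B7}$$

*Reduction.* Let $J(x)=2\int_0^1\tau^2(1+x\tau)^{-1}d\tau$, so that $\log(1+x)=x-\frac12x^2+\frac12x^3J(x)$. Put $u=s(1-s)/(1+s)$. The first term of $D$ equals $-\frac12\log[(1+\varepsilon s)(1-\varepsilon u)]$. Using (B2), we get $D=\varepsilon^3s^2(1+s)^{-2}\mathcal E$ with
$$\mathcal E=-\frac{s(1+s)^2}4J(\varepsilon s)+\frac{(1-s)^2u}4J(-\varepsilon u)+\frac{1+s^2}R\Big[(1-\zeta)s-\frac{(1-s)(1+s^2)}2\Big]+\frac\kappa{1+s}\Big[\frac s3+\frac{(1-\varepsilon)(1+s^2)^2}{2R}\Big].$$
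Direct substitution also gives $D(1)=-\Sigma_+-I/2$. Hence $\mathcal E(1)<0$.

*The case $s\le0$.* Here $2(1-\varepsilon)n\le R\le2n$. The four terms of $\mathcal E$ are at most $0.05$, $0$, $-1/4$ and $\kappa/4$. For the last we used
$$\frac s3+\frac{(1+s^2)^2}{4n}=\frac{(1+s)^2(3-2s+3s^2)}{12n}.$$
The sum is negative.

*The case $0\le s<1$.* Since $J$ decreases and $\mathcal E(1)<0$,
$$J(\varepsilon s)\ge J(\varepsilon)>\frac{1-\zeta}{1+\varepsilon}+\kappa\Big[\frac16+\frac{1-\varepsilon}{2(1+\varepsilon)}\Big].$$
Put $e=\varepsilon/(1+\varepsilon)$ and $Q=(1+s^2)^2/2$. Note that $R/(1+\varepsilon)=2n-e(1-s)(3-2s+s^2)$. Inserting the bound on $J(\varepsilon s)$ gives
$$\frac{R\,\mathcal E}{1-s}\le-Q+(1-\zeta)(P_1+eP_2)+\kappa\Big[P_3+\frac{1-\varepsilon}2(P_4+eP_2)\Big]+P_5.$$
The terms and their bounds are
$$P_1=\tfrac12s(1+2s^2+s^3)\le Q-\tfrac{1-s}2,\qquad P_2=\tfrac14(3s+4s^2+s^5)\le Q,$$
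$$P_3=\frac{sR(7+4s+s^2)}{24(1+s)}\le(1+\varepsilon)\Big(\frac Q4+\frac{1-s}{24}\Big),$$
$$P_4=\frac{2+s+3s^2+2s^3+3s^4+s^5}{2(1+s)}\le\frac{3Q}2+\frac{1-s}4,\qquad P_5=\frac{R(1-s)uJ(-\varepsilon u)}4\le\frac{1-s}8.$$
These follow from the following facts.

- $2(Q-P_1)=(1-s)(1+2s^2)$ and $4(Q-P_2)=(1-s)^2(2+s-s^3)$.
- $R\le2(1+\varepsilon)n$, $sn\le Q/2$ and $7+4s+s^2=6(1+s)+(1-s)^2$.
- $4(1+s)(P_4-\frac32Q)=(1-s)(1-2s^3+s^4)$.
- $u<0.172$ and $R<2.9$.

Therefore
$$\frac{R\,\mathcal E}{1-s}\le Q\big[(1-\zeta)(1+e)+\kappa-1\big]+(1-s)\Big[-\frac{1-\zeta}2+\frac\kappa6+\frac18\Big].$$
The second bracket is negative by (B7). The first is convex in $\zeta$, since $\kappa=\zeta^2/(1-\varepsilon\zeta)$. At $\zeta=3/8$ it is below $0.82+0.17-1<0$. At $\zeta=1/(b_0+\varepsilon)$ it is negative because $e(b_0+\varepsilon-1)<0.37<1-1/b_0$. So $\mathcal E<0$.

*Existence.* As $s\to-1$, $D\to-\infty$ uniformly for nearby parameters, because the Gaussian terms are at most $u_2^2+u_3^2$. By continuity, $D\le0$ for the nearby pairs $(c,g)$. The second moment method then produces a critical point in a window of size $\delta$, with probability at least $e^{-No_\delta(1)}$.

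The least $\eta$ for which an $\eta$-critical point of type $(c,g)$ exists is a $CN^{-1/2}$-Lipschitz function of the standard Gaussian couplings. Gaussian concentration finishes the proof, as in [14]. ∎

## Appendix C. Slowly evolving laws

This appendix gives a quantitative form of the idea that slow dynamics solves the TAP equations [15]. Laws of small Fisher information were studied, for other purposes, in [16].

For a field $h$ let $\mu_h\propto e^{h\cdot x}\mu$. Let $P_t$ be its Langevin semigroup and $m_t(x)$ the mean of $P_t(x,\cdot)$. Put
$$\mathcal I_h(\nu)=N^{-1}\int|\nabla\log(d\nu/d\mu_h)|^2d\nu,$$
and let $d_W$ be the quadratic Wasserstein distance for $\|\cdot\|$.

For $\|h\|\le1$ the Bakry–Émery curvature is at least $-C$. This gives the following standard facts [17].

- The relative entropy per spin decreases at rate $\mathcal I_h$, and that of $P_1(x,\cdot)$ is at most $C$.
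- The $d_W$-speed of $\nu P_t$ is at most $\sqrt{\mathcal I_h(\nu P_t)}$, and $\mathcal I_h(\nu P_t)\le e^{Ct}\mathcal I_h(\nu)$.
- The covariance matrix of $P_t(x,\cdot)$ has operator norm at most $C_t$, and $m_t$ is $C_t$-Lipschitz.

Call a law *$\delta$-pure at $m$* if $\mathbb E\langle v,X-m\rangle^2\le\delta$ whenever $\|v\|\le1$. Thus $P_t(x,\cdot)$ is $C_t/N$-pure at its mean. All statements below hold with probability tending to one over $H$.

**Lemma 6.** *For fixed $u$, uniformly in $x$, $\|h\|\le1$ and $\|v\|=1$,*
$$\big|\langle v,\mathbb E_x\nabla H(X_u)-\nabla H(m_u(x))\rangle\big|\le C_u\Big(\langle v,x\rangle^2+\int_0^u\mathbb E_x\langle v,X_t\rangle^2dt\Big)^{1/2}+o(1).$$

*Proof.* Let $X^v$ be the dynamics on the equator $v^\perp$, driven by the projected noise and started at the nearest point to $x$. Compare $X^v$ with the projection of $X$ and apply Gronwall's lemma. This bounds $(\mathbb E\|X_u-X^v_u\|^2)^{1/2}$ by the right side. Moving $(v,x,h)$ to a net of mesh $1/N$ costs $o(1)$. So it suffices to show that the left side is $o(1)$ for $X^v$, on a net of size $e^{CN\log N}$.

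Fix a net point. On $v^\perp$ the field $\langle v,\nabla H\rangle$ has covariance $3\langle x,x'\rangle^2/N$. It is independent of $H|_{v^\perp}$, which determines the law of $X^v$. The quantity to be bounded is therefore conditionally Gaussian, with variance
$$3N^{-3}\operatorname{tr}\operatorname{Cov}(X^v_u)^2\le C_uN^{-2}.$$
It exceeds $N^{-1/4}$ with probability at most $e^{-kN^{3/2}}$, and a union bound concludes. ∎

**Lemma 7.** *For each $\eta>0$ there are $\iota,s_{\max}>0$ with the following property. Let $(h,\nu)$ be a random pair with $\|h\|\le1$ and $\mathbb E\,\mathcal I_h(\nu)\le\iota$, and let $X\sim\nu$. For some deterministic $s\le s_{\max}$, with $m=m_s(X)$,*
$$\mathbb E\,d_W(\nu,\nu P_s)\le\eta,\qquad\mathbb E\,\mathcal I_h(P_s(X,\cdot))\le\eta,\qquad\mathbb E\,\|\Pi_{m^\perp}(\beta\nabla H(m)+h)\|\le\eta.$$

*Proof.* Choose $M$ large, then times $1\ll u_1\ll\dots\ll u_{M+1}=s_{\max}$, and then $\iota$ small. The first bound is immediate.

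Put $\phi(u)=\mathbb E\|m_u(X)\|^2$. The law of $X_{s-u}$ is close to $\nu$, so the Markov property gives
$$\mathbb E\|m_u(X_{s-u})-m_s(X)\|^2=\phi(u)-\phi(s)+o_\iota(1)\qquad(u\le s\le s_{\max}).$$
In particular $\phi$ is almost decreasing. Hence for some $j$, with $u=u_j$, this quantity is at most $2/M$ for all $s\in[u_j,u_{j+1}]$.

The total dissipation after time 1 is at most $C$. So we can choose $s$ in this interval such that
$$\mathbb E\int_{s-u}^s\mathcal I_h(P_t(X,\cdot))\,dt\le Cu/u_{j+1}.$$
This gives the second bound.

Given $(h,X)$, let $v\perp m$ be the unit vector in the direction of the projection in the third bound. The speed bound and purity give
$$\mathbb E\langle v,X_t\rangle^2\le Cu^2/u_{j+1}+o(1)\qquad(s-u\le t\le s).$$
Integration by parts under $P_s(X,\cdot)$ shows that the conditional mean of $\langle v,\beta\nabla H(X_s)+h\rangle$ is at most $\sqrt{\mathcal I_h}+o(1)$ in absolute value.

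Lemma 6, started at $X_{s-u}$, lets us replace $X_s$ by $m_u(X_{s-u})$ at a cost $C_u/\sqrt{u_{j+1}}$. Replacing that by $m$ costs $C/\sqrt M$. ∎

The next step adds a weak stochastic localization [18]. It fixes the Lagrange multiplier and yields Plefka's condition.

**Proposition 8.** *For each $\eta>0$ there is $\iota>0$ such that every $\nu$ with $\mathcal I_0(\nu)\le\iota$ admits a random law $\nu^\circ$, with mean $m$, having these properties.*

1. *The mixture $\nu'=\mathbb E\nu^\circ$ satisfies $d_W(\nu,\nu')\le\eta$. If $\nu\le L\mu$, then $\nu'\le L\mu$.*
2. *With probability at least $1-\eta$, $\nu^\circ$ is $\eta$-pure at $m$, and the following holds if $r=\|m\|^2\ge r_0/2$. At $x=m/\sqrt r$ the spherical gradient has norm at most $\eta$, and for some $g\in(0,1]$,*
$$|H(x)/N-E(g)|\le\eta,\qquad|z(r)-g^2|\le\eta.$$

*Proof.* Fix $\tau_0$ small in terms of $\eta$. Then take $n$ large and put $\tau=\tau_0/n$. Start from $h_0=0$ and $\nu_0=\nu$.

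At step $j\le n$, draw $X\sim\nu_{j-1}$ and a standard Gaussian vector $\Gamma$, and set
$$h_j=h_{j-1}+\tau X+\sqrt\tau\,\Gamma.$$
Given the past and $h_j$, the law of $X$ is $\nu_{j-1}$ tilted by $h_j-h_{j-1}$. Its Fisher information relative to $\mu_{h_j}$ has the same expectation as $\mathcal I_{h_{j-1}}(\nu_{j-1})$. Apply Lemma 7 to it and set $\nu_j=P_{s_j}(X,\cdot)$, with mean $m_j$.

We choose the tolerances backwards from step $n$, so all errors from Lemma 7 are negligible compared with $\tau$. We have $\|h_j\|\le2\sqrt{\tau_0}$ outside an exponentially unlikely event, which we may ignore because the constants grow at most exponentially in $\|h\|$.

The times $s_j$ are deterministic. If the procedure is started from $\mu$, the current point has law $\mu_{h_j}$ given the fields. Its marginal kernel therefore preserves $\mu$. So property 1 holds for $\nu^\circ=\nu_j$, whatever $j$.

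Up to negligible errors, $(m_j)$ is a bounded martingale. Hence for some $1\le j<n$, the vector $v=(m_{j+1}-m_j)/\sqrt\tau$ satisfies $\mathbb E\|v\|^2\le4/\tau_0$. Take $\nu^\circ=\nu_j$. With probability at least $1-\eta/2$ we have $\|v\|\le K$, where $K$ denotes constants depending only on $\eta$.

Put $w=h_{j+1}-h_j$, and let $\Gamma$ be the noise of that step. Under $\nu_j$, purity gives $\langle w,m_j\rangle\approx\tau r$. Under the tilted law $\langle w,X\rangle\approx\tau$, and this law is $d_W$-close to the conditional mixture of the $\nu_{j+1}$. Purity then gives $\langle w,m_{j+1}\rangle\approx\tau$. Therefore
$$\langle\Gamma,v\rangle=1-r+O(K\sqrt\tau).\tag{C1}$$

Suppose $r\ge r_0/2$. By Lemma 7, $\beta\nabla H(m_j)+h_j\approx\lambda m_j$ with $\lambda$ bounded, and a similar equation holds at step $j+1$. Subtract the two equations. With $M=\beta\nabla^2H(m_j)$,
$$(\lambda-M)v=\Gamma+\lambda'm_j+O(K\sqrt\tau),\qquad|\lambda'|\le K.\tag{C2}$$
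The vector $\Gamma$ is independent of $(M,\lambda,m_j)$.

Project (C2) on the eigenvalues of $M$ within $\delta$ of $\lambda$. Their proportion must be at most $K(\delta+\sqrt\tau)^2+o(1)$. If $\lambda$ were within $\delta/2$ of the semicircle's support, that proportion would be at least $k\delta^{3/2}$. This is impossible for $\delta=\delta(\eta)$ small and $n$ large. So $\lambda$ stays away from the support, and only $o(N)$ eigenvalues lie within $\delta/4$ of it.

The projection of $\Gamma$ on those eigenvectors is $o(1)$. Inverting (C2) on the others gives
$$\langle\Gamma,v\rangle=G+O(K\sqrt\tau/\delta)+o(1),$$
where $G$ is the Stieltjes transform of the semicircle at $\lambda$. It satisfies $\lambda=1/G+\xi''(r)G$ and $G^2\xi''(r)<1$.

By (C1), $G\approx1-r$. Since $\lambda$ is bounded, $G$ is positive. Put $g=G\sqrt{\xi''(r)}$. As $h_j$ is small, the homogeneity of $H$ gives property 2. ∎

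Because $H/N$ is bounded, $g$ is bounded away from 0 and $r$ from 1 in property 2.

**Lemma 9.** *Let $\mathcal K$ be a compact set of triples $(c,g,r)$ with $0<c<1$ and $z(r)=g^2\le1$. Suppose that at each of them either $\Sigma<0$, or $r=r(g)$ and $\Sigma+\Phi<F$. Then $\mathcal K$ has a neighbourhood with the following property, for all small $\eta$. If $\nu\le e^{\beta H-NF}dx$ in Proposition 8, the probability that property 2 holds with $(\langle x,\sigma\rangle,g,r)$ in this neighbourhood is exponentially small.*

*Proof.* We first prove a uniform TAP bound by the many-replica argument of [19]. If a law bounded by $e^{\beta H-NF'}dx$ is $\delta$-pure at $m$, with $\|m\|$ away from 0 and 1, then
$$F'\le\beta H(m)/N+\Theta(\|m\|^2)+o_\delta(1).\tag{C3}$$

Take $n$ samples, with $\delta\le n^{-8}$. With probability at least $1/2$, the vectors $x^i-m$ are orthogonal to $m$ and to each other up to $n^{-2}$. So the integral of $e^{\beta\sum_iH(x^i)}$ over such $n$-tuples is at least $e^{nNF'}/2$.

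Subtract the constant and linear Taylor terms at $m$. The linear terms sum to $O(N\sqrt n)$. The integral of the exponential of the remainder has expectation at most $e^{nN\Theta+O(N)}$. Markov's inequality on a net of mesh $n^{-4}$ costs a factor $e^{CN\log n}$. Dividing the exponents by $nN$ proves (C3).

By compactness, it now suffices to treat a neighbourhood of one triple. If $\Sigma<0$, Lemma 4 shows that no such $m$ exists. Otherwise Lemma 4 covers the possible means by $e^{N(\Sigma+o_\delta(1))}$ balls of radius $O(\delta)$.

If their total probability exceeds $e^{-kN}$, one ball has probability at least $e^{-N(\Sigma+k+o_\delta(1))}$. The mixture conditioned on that ball is $O(\delta^2)$-pure. By property 1 and (C3),
$$F\le\Sigma+\Phi+k+o_\delta(1).$$
This is false for small $k$ and $\delta$. ∎

## Appendix D. Proofs of the theorems

We use two more facts.

First, let $\nu\le e^{\beta H-NF}dx$, a bound that the dynamics preserves. Let $\mathcal A\subset\mathcal A'$, with $\mathcal A$ at a fixed positive distance from the complement of $\mathcal A'$. Then
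$$\mathbb P_\nu(X_0\in\mathcal A,\ X\text{ leaves }\mathcal A'\text{ before }t)\le Ct\,e^{-NF}Z(\mathcal A'\setminus\mathcal A).\tag{D1}$$
Indeed, the forward–backward martingale decomposition of a reversible diffusion gives
$$\mathbb E_\mu\sup_{s\le t}|\phi(X_s)-\phi(X_0)|^2\le Ct\int|\nabla\phi|^2d\mu,$$
and we apply this to a Lipschitz cutoff $\phi$.

Second, under $\mathbb P_3$ the spherical Hessian at $\sigma$ is a GOE matrix minus $3E_0$, and $E_0>E(1)$. It is w.o.p. uniformly negative. So for some $c_1<1$, every point with overlap at least $c_1$ with $\sigma$ and gradient at most $\eta$ lies within $C\eta$ of $\sigma$.

**Proof of Theorem 1.** Lemmas 1 and 3 give $0<\Delta<V_b$.

Let $d<\Delta$. Since $Z(\mathcal W)=e^{N\Phi(g_0)+o(N)}$, every law of excess at most $d$ satisfies $\nu\le e^{\beta H-NF}dx$ for a fixed $F>\Phi(g_\sharp)>F_b$. By Lemma 2(3), for small $\delta$ it gives exponentially small mass to $\{\langle x,\sigma\rangle\le\sqrt{r_0}+\delta\}$. By (D1), $\langle X_t,\sigma\rangle\ge\sqrt{r_0}$ for all $t\le e^{kN}$, outside an exponentially unlikely event.

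The initial relative entropy is at most $CN$. Hence $\mathcal I_0(\nu P_t)\le\iota$ outside a set of times of length $C/\iota$. At the remaining times apply Proposition 8. By purity, most components have parameters close to the set
$$\{c>0,\ c^2r\ge r_0,\ z(r)=g^2\le1\}.$$
Lemmas 3 and 9 exclude those with $c\le c_1$. The others have direction close to $\sigma$, so $z(r)\approx g_0^2$. Since $z(r_0)>g_0^2$, the smaller root of this equation lies strictly below $r_0$. Hence $r\approx q_*$.

Thus most components are pure at a point close to $m_*$. Since $\langle m_*,\rho\rangle\to q_*$, the law returns. All constants depend only on $T$, $d$ and $\eta$.

Now let $d>\Delta$. By Lemmas 3 and 5, choose $(c,g)$ with $\Phi(g)>\Phi(g_0)-d$ and $r_0<c^2r(g)<q_*$. Choose an approximate critical point $x$ of this type satisfying (B6), as a function of $(H,\sigma)$.

For small $\delta_1$, the overlap with $m_*$ on $\mathcal U(x,\delta_1)$ stays in a compact subinterval of $(q_b,q_*)$. By Lemma 2(2), almost all the Gibbs mass of $\mathcal U(x,\delta_1/2)$ lies in $\mathcal W$. So $\mu$ conditioned on $\mathcal U(x,\delta_1/2)\cap\mathcal W$ has excess at most $d$. By (B6) and (D1), the process stays in $\mathcal U(x,\delta_1)$ for an exponential time. This law is lost. ∎

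**Proof of Theorem 2.** For $q_b<q\le q_*$, the law $\nu_q$ has excess at most $V(q)-V(q_*)+o(1)$. The first claim follows from Theorem 1. For $0\le q<q_b$ we have $F(q)>F_b$, so (D1) keeps the overlap with $\rho$ below $q_b+\delta'$ for a small $\delta'>0$. It remains to treat a neighbourhood of $q_b$.

At $(c_b,g_b)$ we have $\Sigma=0$ and $g_b\alpha=g_b^2g_0<g_0$, so Lemma 4 applies. Take a maximal $\delta$-separated set $\{x_i\}$ of $\delta^2$-critical points of this type. For small $\delta$ it has at most $e^{kN}$ elements. Put
$$\mathcal A=\bigcup_i\mathcal U(x_i,\delta_1/2),\qquad\mathcal A'=\bigcup_i\mathcal U(x_i,\delta_1).$$
Then $Z(\mathcal A'\setminus\mathcal A)\le e^{N(F_b-3k)}$. On $\mathcal A'$ the overlap with $m_*$ is $q_b+O(\delta_1)$.

We claim that, for small $\tau$,
$$Z\big(\{|\langle x,\rho\rangle-q_b|\le\tau^2\}\setminus\mathcal A\big)\le e^{N(F_b-\tau^2)}.\tag{D2}$$
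Suppose not, and let $\nu$ be $\mu$ conditioned on this set. Up to time $\tau$, the overlap with $\rho$ moves by at most $C\tau$, with probability tending to one. Since $F'(q_b)=0$, the slab reached has free energy $F_b+o(\tau)$. So the entropy dissipated per spin is $o(\tau)$. At some time $t\le\tau$, both $\mathcal I_0(\nu P_t)$ and $d_W(\nu,\nu P_t)$ are therefore $o_\tau(1)$.

We also have $\nu P_t\le e^{\beta H-N(F_b-\tau^2)}dx$. By the last assertion of Lemma 2(3), $\langle X_t,\sigma\rangle$ concentrates within $o_\tau(1)$ of $\sqrt{r_0}$.

Apply Proposition 8. Most components have $c^2r\approx r_0$. Overlaps $c>c_1$ are impossible, because they force $r\approx q_*$. By the boundary case of Lemma 3 and by Lemma 9, most components have parameters close to $(c_b,g_b,r_1)$. Their means are then within $O(\delta)$ of some $\sqrt{r_1}\,x_i$.

By purity, most of the mixture lies in $\bigcup_i\mathcal U(x_i,\delta_1/4)$. Hence $\nu(\mathcal A)>1/2$, a contradiction. This proves (D2).

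For $|q-q_b|<\tau^2/2$ we have $F(q)\ge F_b$. So (D2) shows that $\nu_q$ lies in $\mathcal A$ up to an exponentially small mass. By (D1), the process stays in $\mathcal A'$ for an exponential time, and $\nu_q$ is lost. ∎

**Proof of Theorem 3.** We have $1-g_0^2=2\gamma$. Also $\beta r^{3/2}\to1/\sqrt6$ and $E'(g_0)\sim-2\sqrt{2/3}\,\gamma$. Therefore
$$\Phi(g_0)-\Phi(g)\sim\tfrac23\gamma\,(g-g_0)\qquad\text{when }0<g-g_0=o(\gamma).$$

At $g_\sharp$ we have $\varepsilon-\omega=2\gamma y$, so (B7) gives $\varepsilon=O(\gamma)$. By (B3), the equation $S=I$ becomes $2\gamma\omega^2/12\sim(2\gamma)^3/6$. Hence $\omega\sim2\sqrt2\,\gamma$ and $\varepsilon\sim(2+2\sqrt2)\gamma$. It follows that
$$g_\sharp-g_0\sim\varepsilon^2/2\sim(6+4\sqrt2)\gamma^2,$$
which gives the formula for $\Delta$.

At the barrier, (A2) gives, with $\omega=1-y_b$,
$$g_0^2=1-\tfrac12\omega^2-\tfrac45\omega^3+O(\omega^4),\qquad g_b^2=1-\tfrac12\omega^2-\tfrac15\omega^3+O(\omega^4).$$
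So $\omega\sim2\sqrt\gamma$ and $g_b-g_0\sim\frac{12}5\gamma^{3/2}$. Since $V_b=\Phi(g_0)-\Phi(g_b)$, the formula for $V_b$ follows. ∎

## References

[1] A. Barrat and S. Franz, J. Phys. A **31**, L119 (1998); cond-mat/9708154.

[2] A. Cavagna, I. Giardina and G. Parisi, J. Phys. A **30**, 4449 (1997).

[3] S. Franz and G. Parisi, J. Physique I **5**, 1401 (1995).

[4] A. Cavagna, I. Giardina and G. Parisi, J. Phys. A **30**, 7021 (1997).

[5] V. Ros, G. Biroli and C. Cammarota, *Complexity of energy barriers in mean-field glassy systems*, arXiv:1809.05440.

[6] P. Charbonneau, G. Folena, E. M. Malatesta, T. Rizzo and F. Zamponi, arXiv:2505.00107.

[7] A. Dembo and E. Subag, arXiv:1908.01126 and arXiv:2503.23342.

[8] G. Ben Arous and A. Jagannath, *Shattering versus metastability in spin glasses*, arXiv:2104.08299.

[9] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006); for odd interactions, W.-K. Chen, Electron. J. Probab. **18** (2013).

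[10] A. El Alaoui, A. Montanari and M. Sellke, *Shattering in pure spherical spin glasses*, arXiv:2307.04659.

[11] W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017).

[12] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, arXiv:1504.02251.

[13] G. Ben Arous, E. Subag and O. Zeitouni, Commun. Pure Appl. Math. **73**, 1732 (2020).

[14] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

[15] G. Biroli, J. Phys. A **32**, 8365 (1999).

[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions*, FOCS 2024.

[17] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[18] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[19] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.
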